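# Sharp Thresholds and Global Behavior of the Coupled SIS Bi-Virus Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the networked susceptible-infected-susceptible (SIS) model of Gracy et al., in which infection by virus $m$ multiplies a host's susceptibility to the other virus by $\epsilon_m\ge0$. Throughout, healing rates are positive and both spreading graphs are strongly connected. We show that the sign of $\theta=(\epsilon_1-1)(\epsilon_2-1)$ governs the global behavior. If $\theta\ge0$, the model is monotone with respect to an explicit polyhedral cone, and on every network almost every trajectory converges to an equilibrium. For every pair of couplings with $\theta<0$, some two-node network has an attracting limit cycle, and some larger network has a chaotic attractor. We find the exact range of couplings and reproduction numbers for which both viruses die out on every network. One spectral radius decides local exponential stability of a boundary equilibrium, and it decides global attractivity on every network if, and only if, $\theta\le0$. Finally, if the two layers are reversible with respect to common node weights and $\epsilon_1=\epsilon_2\in(0,2]$, then one equilibrium attracts every state in which both viruses are present. The constant $2$ is optimal.

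## 1. Introduction

Diseases, opinions and products rarely spread alone. One infection may protect its host from a second, or leave the host more exposed to it. A basic task of mathematical epidemiology is to determine how such interactions change the long-run state of a population.

For a single SIS virus on a strongly connected network, the answer is classical: one reproduction number separates extinction from convergence to a unique endemic state (Lajmanovich and Yorke, 1976). For two mutually exclusive viruses the model is monotone, which yields convergence from almost all initial states for generic parameters (Doshi et al., 2021; Ye et al., 2022).

Less is known when coinfection is possible. Beutel et al. (2012) studied when both viruses survive, and invasion thresholds have been computed for degree-based and single-population models (Sanz et al., 2014; Gao et al., 2016). In a single population with two identical viruses, cooperation produces bistability when the coupling exceeds $2$ (Chen et al., 2017). The same constant appears in an approximate two-dimensional reduction of a network model (Pan et al., 2020). When one virus helps the other and is hindered by it, Ventura et al. (2020) report only damped oscillations in a single population.

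The work closest to ours is Gracy et al. (2022), which treats the coupled model on arbitrary directed networks. Its Theorem 1 gives extinction of two subthreshold viruses when both couplings lie in $[0,1]$. Its Theorem 2 gives convergence to a boundary equilibrium when the losing virus is subthreshold and receives no help. Its Theorem 3 gives a sufficient condition for local stability of a boundary equilibrium, for equal couplings in $[0,1]$. Its Theorem 4 states, on the basis of a sign test, that the model is not monotone. Generic convergence, global stability of boundary equilibria and stability of coexisting equilibria are left open there.

Our contributions, for positive healing rates and strongly connected layers, are the following.

i) We replace the extinction condition by an optimal one, valid for all couplings; see Theorem 1.

ii) We characterize local exponential stability of the boundary equilibria for all couplings. We also characterize their global attractivity, except in one critical case with both couplings below $1$; see Theorem 2.

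iii) We prove that mutual invasibility implies coexistence. For reversible networks with equal couplings in $(0,2]$, we determine the limit of every trajectory; see Theorems 3 and 4.

iv) We prove that almost all trajectories converge on every network if, and only if, $(\epsilon_1-1)(\epsilon_2-1)\ge0$; see Theorem 5. The sign test of Gracy et al. concerns orthant orders in the original coordinates. Other orders are preserved, so monotone systems theory does apply.

Sections 2 and 3 present the model and the questions. Sections 4–6 treat the healthy, boundary and coexisting equilibria, and Section 7 treats monotonicity. Section 8 contains the examples that establish sharpness, and Section 9 concludes. The longer proofs are in the Appendix.

*Notation.* Products and quotients of vectors are entrywise, and $cBv$ means $c\,(Bv)$. We write $a\gg b$ if $a_i>b_i$ for all $i$. The spectral radius and spectral abscissa of $M$ are $\rho(M)$ and $s(M)$. A matrix is Metzler if it has no negative off-diagonal entry, and Hurwitz if $s(M)<0$.

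## 2. The Model

There are $n$ nodes. The vectors $x,y,z\in\mathbb R^n$ list the fractions infected by virus 1 only, by virus 2 only, and by both. Put

$$h=\mathbf 1-x-y-z,\qquad p=x+z,\qquad q=y+z.$$

Virus $m$ has infection matrix $B_m$ and healing rates $\delta_m\in\mathbb R^n$, and $D_m=\operatorname{diag}(\delta_m)$. With $\lambda=B_1p$ and $\mu=B_2q$, the nodewise equations of Gracy et al. (2022) read

$$
\begin{aligned}
\dot x&=h\lambda-\delta_1x+\delta_2z-\epsilon_1x\mu,\\
\dot y&=h\mu-\delta_2y+\delta_1z-\epsilon_2y\lambda,\\
\dot z&=\epsilon_1x\mu+\epsilon_2y\lambda-(\delta_1+\delta_2)z.
\end{aligned}\tag{1}
$$

We abbreviate (1) as $\dot\xi=f(\xi)$, with $\xi=(x,y,z)$, and denote its flow by $\Phi_t$. Adding equations gives

$$\dot p=-\delta_1p+\sigma_1B_1p,\qquad \dot q=-\delta_2q+\sigma_2B_2q,\tag{2}$$

where the effective susceptibilities are

$$
\begin{aligned}
\sigma_1&=h+\epsilon_2y=\mathbf 1-p+(\epsilon_2-1)y=\mathbf 1+(\epsilon_2-1)q-x-\epsilon_2z,\\
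\sigma_2&=h+\epsilon_1x=\mathbf 1-q+(\epsilon_1-1)x=\mathbf 1+(\epsilon_1-1)p-y-\epsilon_1z.
\end{aligned}\tag{3}
$$

Set $\theta=(\epsilon_1-1)(\epsilon_2-1)$. Thus $\theta>0$ means mutual help or mutual hindrance, while $\theta<0$ means that one virus helps the other and is hindered by it.

## 3. Problem Formulation

### 3.1 Problem Statements

We address four questions.

1. For which couplings and reproduction numbers do both viruses always die out?
2. When is a boundary equilibrium locally stable, and when is it globally attractive?
3. When does a coexisting equilibrium exist, and when is it globally attractive?
4. For which couplings do typical trajectories converge on every network?

### 3.2 Key Assumptions and Preliminaries

The following assumption is in force throughout, and "network" means a choice of $n,B_m,\delta_m$ satisfying it.

**Assumption 1.** For $m=1,2$, we have $\delta_m\gg0$, and $B_m$ is nonnegative, nonzero and irreducible.

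As in Assumption 3 of Gracy et al., positive diagonal entries of $B_m$ are allowed. Define

$$\mathcal D=\{\xi:x,y,z,h\ge0\},\qquad \mathcal D^*=\{\xi\in\mathcal D:p\ne0,\ q\ne0\},\qquad\mathcal F=\mathcal D\setminus\mathcal D^*.$$

An equilibrium *attracts* $\mathcal D^*$ if every trajectory starting in $\mathcal D^*$ converges to it. A set $\Omega$ is *invariant* if $\Phi_t\Omega=\Omega$ for all $t\ge0$.

**Lemma 1.** *The set $\mathcal D$ and its faces $\{p=0\}$ and $\{q=0\}$ are forward invariant. For $t>0$ we have $h(t)\gg0$. Moreover, $x(t)\gg0$ if $p(0)\neq0$, and $y(t)\gg0$ if $q(0)\ne0$.*

*Proof.* We have $\dot h=\delta_1x+\delta_2y-h(\lambda+\mu)$. So each of the four fractions has a nonnegative inflow and an outflow proportional to itself. Together with (2), this gives the invariance statements. Healing leads from every infected class to the healthy class at positive rates, so $h(t)\gg0$ for $t>0$. Then (2) is a linear system with irreducible Metzler coefficients. Hence $p(0)\ne0$ gives $p(t),\lambda(t)\gg0$, and therefore $x(t)\gg0$. The argument for $y$ is the same. ∎

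For $c\gg0$ let

$$\mathcal R_m(c)=\rho\big(D_m^{-1}\operatorname{diag}(c)B_m\big),\qquad R_m=\mathcal R_m(\mathbf 1).$$

By the Perron–Frobenius theorem, $\mathcal R_m(c)-1$ and $s(-D_m+\operatorname{diag}(c)B_m)$ have the same sign.

The single-virus system $\dot p=-\delta_1p+(\mathbf 1-p)B_1p$ has an equilibrium $\hat p$ that is asymptotically stable in $[0,1]^n$ and attracts every nonzero state. Here $\hat p=0$ if $R_1\le1$, and $0\ll\hat p\ll\mathbf 1$ otherwise (Lajmanovich and Yorke, 1976). Define $\hat q$ likewise. The equilibria in $\mathcal F$ are therefore

$$E_0=(0,0,0),\qquad E_1=(\hat p,0,0),\qquad E_2=(0,\hat q,0),$$

with $E_m=E_0$ when $R_m\le1$. Equilibria in $\mathcal D^*$ are called *coexisting*. The *invasion numbers* are

$$J_1=\mathcal R_1\big(\mathbf 1+(\epsilon_2-1)\hat q\big),\qquad J_2=\mathcal R_2\big(\mathbf 1+(\epsilon_1-1)\hat p\big).$$

Following Hofbauer and Sigmund (1998), we call an equilibrium *saturated* if no absent virus can invade it, that is, if $\mathcal R_m(\sigma_m)\le1$ for $m=1,2$. By (2), equality holds for a virus that is present. Thus coexisting equilibria are saturated. The equilibrium $E_1$ is saturated exactly when $J_2\le1$, and $E_2$ exactly when $J_1\le1$. If $E_0$ is saturated, then $E_0=E_1=E_2$.

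## 4. Analysis of the Disease-Free Equilibrium

**Theorem 1.** *Let $\epsilon_1,\epsilon_2\ge0$.*

*(i) On any network, $E_0$ is globally asymptotically stable in $\mathcal D$ if, and only if, it is the only equilibrium.*

*(ii) Fix $R_1,R_2>0$. Then $E_0$ is globally asymptotically stable on every network with these reproduction numbers if, and only if,*

$$\max\{R_1,R_2\}\le1\quad\text{and}\quad\min\{\epsilon_2R_1,\ \epsilon_1R_2\}\le1.\tag{4}$$

*Proof.* See the Appendix. ∎

This settles Question 1. In particular, the conclusion of Theorem 1 of Gracy et al. holds as soon as one coupling is at most $1$, however large the other is. For every other pair of couplings it fails on a two-node network.

## 5. Persistence of a Single Virus

We state the result for $E_1$. Exchanging the viruses gives the result for $E_2$.

**Theorem 2.** *Let $\epsilon_1,\epsilon_2\ge0$.*

*(i) If $R_1>1$, then $E_1$ is locally exponentially stable if, and only if, $J_2<1$.*

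*(ii) If $\theta\le0$, then $E_1$ attracts $\mathcal D^*$ if, and only if, $J_2\le1$.*

*(iii) Suppose that $\theta>0$, $R_1>1$ and $J_1\ne1$. Then $E_1$ attracts $\mathcal D^*$ if, and only if, $J_2\le1<J_1$ and there is no coexisting equilibrium.*

*(iv) For every pair of couplings with $\theta>0$, there is a two-node network with $R_1>1$ and $J_2<1$ on which $E_1$ does not attract $\mathcal D^*$.*

*(v) If $\max\{1,\epsilon_1\}R_2\le1$, then $E_1$ attracts $\mathcal D^*$.*

*Proof.* See the Appendix. ∎

Theorem 2 addresses Question 2. Part (i) closes the gap between Theorem 3 and Proposition 2 of Gracy et al., and removes their hypothesis $\epsilon_1=\epsilon_2\le1$. Under Assumption 1, part (v) contains their Theorem 2. In part (iii), the condition $J_1\ne1$ is automatic when both couplings exceed $1$, because then $J_1\ge R_1$.

## 6. Analysis of Coexisting Equilibria

### 6.1 Existence on Arbitrary Networks

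**Theorem 3.** *Let $\epsilon_1,\epsilon_2\ge0$ and $J_1,J_2>1$. Then a coexisting equilibrium exists, and there is $c>0$ such that every trajectory in $\mathcal D^*$ eventually satisfies $p,q\ge c\mathbf 1$. If also $\theta=0$, the coexisting equilibrium is unique and attracts $\mathcal D^*$.*

*Proof.* See the Appendix. ∎

When $\theta\le0$, Theorems 2 and 3 together determine which viruses survive, on every network and from every initial state.

### 6.2 Complete Classification on Reversible Networks

**Assumption 2.** There is $\nu\gg0$ such that $\operatorname{diag}(\nu)D_m^{-1}B_m$ is symmetric for both $m=1$ and $m=2$.

For example, the viruses may spread over two different weighted undirected graphs, with $\delta_2$ a scalar multiple of $\delta_1$.

**Theorem 4.** *Suppose that Assumption 2 holds and $\epsilon_1=\epsilon_2=\epsilon\in(0,2]$. Then one equilibrium attracts $\mathcal D^*$. It is $E_1$ if $J_2\le1$, and $E_2$ if $J_1\le1$. Otherwise it is the unique coexisting equilibrium, which is asymptotically stable. For every $\epsilon>2$, the conclusion fails on some network satisfying Assumption 2.*

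*Proof.* See the Appendix. ∎

Theorems 3 and 4 are our answer to Question 3. The constant $2$, known for a single population, is thus the exact bound for the whole class of reversible networks.

## 7. Monotonicity and Generic Convergence

For $\theta\ge0$, define an injective linear map $L$ by

$$
L\xi=\begin{cases}(p,\ q,\ x+y+z)&\text{if }\epsilon_1,\epsilon_2\ge1,\\ (p,\ -q,\ x,\ -y)&\text{otherwise.}\end{cases}
$$

In the second case $\epsilon_1,\epsilon_2\le1$. The cone $K=\{v\in\mathbb R^{3n}:Lv\ge0\}$ is closed, convex and pointed, with nonempty interior $\{Lv\gg0\}$. Write $\xi\preceq\xi'$ if $\xi'-\xi\in K$, and $\xi\prec\!\!\prec\xi'$ if $\xi'-\xi\in\operatorname{int}K$. These orders are suggested by stochastic domination for attractive particle systems (Liggett, 1985).

By a *hyperbolic attractor* we mean a compact hyperbolic set that is the maximal invariant subset of a trapping neighborhood.

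**Theorem 5.** *Fix $\epsilon_1,\epsilon_2\ge0$.*

*(i) If $\theta\ge0$, then on every network the flow on $\mathcal D$ preserves $\preceq$, and Lebesgue-almost every trajectory converges to an equilibrium. If $\theta=0$, every trajectory converges.*

*(ii) If $\theta<0$, then some two-node network has a hyperbolic attracting periodic orbit in the interior of $\mathcal D$.*

*(iii) If $\theta<0$, then every hyperbolic attractor of a smooth vector field on a Euclidean space is orbit equivalent to a hyperbolic attractor of (1) in the interior of $\mathcal D$, for some network.*

*Proof.* See the Appendix. ∎

This settles Question 4. Part (i) needs neither generic parameters nor finiteness of the set of equilibria. Part (iii) includes chaotic attractors, such as suspended solenoids. The attractors in (ii) and (iii) persist under small changes of the rates.

A flow that preserves the order of a closed, convex, pointed cone with nonempty interior has no attracting periodic orbit (Smith, 1995, Chapter 1). So the model is monotone in this sense on every network if, and only if, $\theta\ge0$.

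## 8. Examples

Given $R_1,R_2>0$ and $0<\eta<\min\{R_1,R_2\}$, consider the two-node network with $\delta_1=\delta_2=\mathbf 1$ and

$$B_1=\begin{pmatrix}R_1-\eta&R_1\eta^2\\ 1/\eta&0\end{pmatrix},\qquad B_2=\begin{pmatrix}0&1/\eta\\ R_2\eta^2&R_2-\eta\end{pmatrix}.\tag{5}$$

The eigenvalues of $B_m$ are $R_m$ and $-\eta$, so the reproduction numbers are indeed $R_1,R_2$.

**Example 1 (mutual support).** Suppose that $\epsilon_1,\epsilon_2,\epsilon_2R_1,\epsilon_1R_2$ all exceed $1$. Choose $c\in(0,1/2)$ and $\eta<c^2$ so small that

$$(1-2c)\epsilon_2(R_1-\eta)>1,\qquad(1-2c)\epsilon_1(R_2-\eta)>1.$$

Let $T=\{\xi\in\mathcal D:p_1,q_2\ge c,\ p_2,q_1\ge1-c\}$, a nonempty compact subset of $\mathcal D^*$. At a point of $T$ with $p_1=c$, we have $y_1\ge q_1-p_1\ge1-2c$, so

$$\dot p_1\ge c\big[-1+(1-2c)\epsilon_2(R_1-\eta)\big]>0.$$

At a point with $p_2=1-c$, the bound $\sigma_1\ge\mathbf 1-p$ gives $\dot p_2\ge-1+c^2/\eta>0$. The other two constraints are symmetric. Hence $T$ is forward invariant, and no trajectory in $T$ approaches $\mathcal F$.

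**Example 2 (mutual exclusion).** Suppose that $\epsilon_1,\epsilon_2<1$. In (5), take $R_1=R_2=R>1$ with $\epsilon_1R<1$ and $\epsilon_2R<1$. The equilibrium equations give

$$\hat p_1\ge1-\frac1{R-\eta},\qquad \frac{\hat p_2}{1-\hat p_2}=\frac{\hat p_1}{\eta}.$$

Thus $\hat p_2\to1$ as $\eta\to0$. The matrix defining $J_2$ then has trace tending to $\epsilon_1R$ and determinant tending to $0$. So $J_2\to\epsilon_1R$, and similarly $J_1\to\epsilon_2R$. For small $\eta$, both invasion numbers are below $1$.

**Example 3 (strong cooperation; cf. Chen et al., 2017).** Let $n=1$, $\delta_1=\delta_2=1$ and $\epsilon_1=\epsilon_2=\epsilon>2$. For small $u>0$, take

$$B_1=B_2=u+\frac{1+u}{1+\epsilon u}=1-(\epsilon-2)u+O(u^2)<1.$$

Then $(h,x,y,z)\propto(1,u,u,\epsilon u^2)$ is a coexisting equilibrium, although $E_0$ is locally exponentially stable. So no equilibrium attracts $\mathcal D^*$.

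## 9. Conclusion

Under Assumption 1, the sign of $\theta$ separates two properties of the coupled model. Almost all trajectories converge on every network exactly when $\theta\ge0$. Local exponential stability of a boundary equilibrium implies its global attractivity on every network exactly when $\theta\le0$.

We have not treated the critical case $J_1=1$ in Theorem 2(iii), or unequal couplings in Theorem 4. Our oscillating networks use widely separated rates, and it would be useful to know how much separation is needed.

## Appendix

We begin with two lemmas that hold for all couplings. Each also holds with the viruses exchanged.

**Lemma 2.** *Let $\Omega\subset\mathcal D$ be compact and invariant, and let $c\gg0$ satisfy $\mathcal R_2(c)\le1$. If $\sigma_2\ll c$ at every point of $\Omega$ with $q\neq0$, then $q=0$ on $\Omega$.*

*Proof.* Take a Perron vector $v\gg0$ with $cB_2v\le\delta_2v$. Let $r$ be the maximum of $q_i/v_i$ over $\Omega$ and $i$. At a maximizing point and index, invariance forces $\dot q_i=0$. If $r>0$, however, (2) gives

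$$\dot q_i\le r\big(-\delta_2v+\sigma_2B_2v\big)_i<0.\qquad∎$$

**Lemma 3.**

*(a) If $\omega(\xi)\subset\mathcal F$, then $\Phi_t\xi$ converges.*

*(b) An equilibrium that is not saturated has a neighborhood containing no forward orbit of $\mathcal D^*$. In particular, limits of trajectories in $\mathcal D^*$ are saturated.*

*(c) If $\xi\in\mathcal D^*$ and $q=0$ on $\omega(\xi)$, then $\Phi_t\xi\to E_1$.*

*Proof.* (a) Suppose that $\omega(\xi)\ne\{E_0\}$, say it contains a point with $q=0$ and $p\ne0$. Lemma 2 for virus 1, applied to $\omega(\xi)\cap\{q=0\}$ with $c=\mathbf 1$, shows that $R_1>1$. Then $E_1\in\omega(\xi)$, and $E_1$ is asymptotically stable within $\mathcal F$. An omega-limit set is internally chain transitive, and so contains no proper attractor (Hirsch et al., 2001). Thus $\omega(\xi)=\{E_1\}$.

(b) Suppose that $\mathcal R_2(\sigma_2)>1$ at the equilibrium. Choose $0\ll c\ll\sigma_2$ with $\mathcal R_2(c)>1$. Let $\ell\gg0$ be a left Perron vector of $-D_2+\operatorname{diag}(c)B_2$, with eigenvalue $s>0$. Near the equilibrium, $\ell^\top\dot q\ge s\,\ell^\top q$, so a trajectory with $q\neq0$ must leave.

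(c) By (a) and (b), the trajectory converges to a saturated equilibrium with $q=0$. This equilibrium must be $E_1$. ∎

We next develop the order structure. The set $\mathcal D$ has a least element $\xi^-$ and a greatest element $\xi^+$. For the first choice of $L$, these are $E_0$ and $(0,0,\mathbf 1)$. For the second, they are $(0,\mathbf 1,0)$ and $(\mathbf 1,0,0)$.

**Lemma 4.** *If $\theta\ge0$, the flow on $\mathcal D$ preserves $\preceq$. If $\theta>0$, the following also hold.*

*(a) If $\xi\preceq\xi'$ are distinct and at least one lies in $\mathcal D^*$, then $\Phi_t\xi\prec\!\!\prec\Phi_t\xi'$ for $t>0$.*

*(b) At a coexisting equilibrium $e$, the matrix $\exp(\partial f(e))$ maps $K\setminus\{0\}$ into $\operatorname{int}K$.*

*(c) For $\xi\in\mathcal D^*$, every point of $\omega(\xi)$ is comparable with $E_1$ and with $E_2$.*

*Proof.* If $\epsilon_1,\epsilon_2\ge1$, let $P,Q,W$ be the variations of $p,q,x+y+z$. The linearization of (1) is

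$$
\begin{aligned}
\dot P&=-(\delta_1+\epsilon_2\lambda)P+\sigma_1B_1P+(\epsilon_2-1)\lambda W,\\
\dot Q&=-(\delta_2+\epsilon_1\mu)Q+\sigma_2B_2Q+(\epsilon_1-1)\mu W,\\
\dot W&=-(\delta_1+\delta_2+\lambda+\mu)W+h(B_1P+B_2Q)+\delta_2P+\delta_1Q.
\end{aligned}
$$

If $\epsilon_1,\epsilon_2\le1$, let $P,Q,X,Y$ be the variations of $p,-q,x,-y$. Substitute $h=\mathbf 1-q-x$ and $z=p-x$ in the equation for $x$, and proceed symmetrically for $y$. This gives

$$
\begin{aligned}
\dot P&=-(\delta_1+\lambda)P+\sigma_1B_1P+(1-\epsilon_2)\lambda Y,\\
\dot Q&=-(\delta_2+\mu)Q+\sigma_2B_2Q+(1-\epsilon_1)\mu X,\\
\dot X&=-(\delta_1+\delta_2+\lambda+\epsilon_1\mu)X+hB_1P+\delta_2P+\lambda Q+\epsilon_1xB_2Q,\\
\dot Y&=-(\delta_1+\delta_2+\mu+\epsilon_2\lambda)Y+hB_2Q+\delta_1Q+\mu P+\epsilon_2yB_1P.
\end{aligned}
$$

In both cases $L\,\partial f(\xi)=M(\xi)L$, where $M(\xi)$ is Metzler on $\mathcal D$.

If $\theta>0$ and $p,q,h\gg0$, then $M(\xi)$ is irreducible. Indeed, its $P$-block and $Q$-block are irreducible. At each node the variables are linked by $P\leftrightarrow W\leftrightarrow Q$ in the first case, and by $P\to X\to Q\to Y\to P$ in the second.

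Since $f$ is quadratic, the difference $\Delta=L(\Phi_t\xi'-\Phi_t\xi)$ satisfies exactly

$$\dot\Delta=M\big(\tfrac12(\Phi_t\xi+\Phi_t\xi')\big)\Delta.$$

Monotonicity and (a) follow from the convexity of $\mathcal D$ and Lemma 1. Statement (b) follows from $L\exp(\partial f(e))=\exp(M(e))L$.

For (c), in the first case $\xi\succeq(p,0,0)$ and $\xi\succeq(0,q,0)$, and these two states converge to $E_1$ and $E_2$. In the second case $\xi^-\preceq\xi\preceq\xi^+$, and $\xi^-,\xi^+$ converge to $E_2,E_1$. ∎

Strong monotonicity fails on $\mathcal F$, so generic convergence needs a further argument. We use two theorems of Hirsch on semiflows whose orbits have compact closure in an ordered metric state space (Smith, 1995, Chapter 1).

* **(H1)** If the semiflow is monotone, no omega-limit set contains two points $\zeta\prec\!\!\prec\zeta'$.
* **(H2)** If it is strongly monotone and $\xi\preceq\xi'$ are distinct, then either $\zeta\preceq\zeta'$ for all $\zeta\in\omega(\xi)$ and $\zeta'\in\omega(\xi')$, or $\omega(\xi)=\omega(\xi')$ and this set consists of equilibria.

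Steps 2 and 3 of the next proof follow ideas of Smith and Thieme (1991) and Hirsch (1985).

**Lemma 5.** *Let $\theta>0$. In any totally ordered subset of $\mathcal D^*$, all but countably many points have convergent trajectories.*

*Proof. Step 1: if $\xi\in\mathcal D^*$ and $\omega(\xi)$ meets $\mathcal F$, then $\Phi_t\xi$ converges.* Being closed and invariant, $\omega(\xi)$ contains one of $E_0,E_1,E_2$.

If $R_1,R_2>1$, it cannot contain $E_0$. Indeed, as in Lemma 3(b), there are $\ell_1,\ell_2\gg0$ such that $\ell_1^\top p+\ell_2^\top q$ increases whenever it is small and positive. If some $R_m\le1$, then $E_0=E_m$. In either case, $\omega(\xi)$ contains $E_m$ for some $m\in\{1,2\}$.

If $\omega(\xi)$ also contained some $\zeta\in\mathcal D^*$, Lemma 4(a),(c) would make $\Phi_1\zeta$ and $E_m$ strongly ordered, contrary to (H1). So $\omega(\xi)\subset\mathcal F$, and Lemma 3(a) applies.

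It remains to consider $\mathcal X=\{\xi\in\mathcal D^*:\omega(\xi)\subset\mathcal D^*\}$. This set is forward invariant, its orbits have compact closure in it, and the flow on it is strongly monotone. Hence (H2) applies on $\mathcal X$.

*Step 2: in the second alternative of (H2), the common limit set $\Omega$ is a point.* Suppose otherwise. Since $\Omega$ is connected, each $e\in\Omega$ is a limit of other equilibria $e_k\in\Omega$. A limit $v$ of $(e_k-e)/\|e_k-e\|$ is fixed by $\Lambda=\exp(\partial f(e))$, and $\pm v\notin\operatorname{int}K$ by (H1).

By Lemma 4(b) and the Perron–Frobenius theorem for cones, $\rho(\Lambda)$ is a simple eigenvalue with an eigenvector $v_0\in\operatorname{int}K$. Therefore $\rho(\Lambda)>1$.

Use the norm $|w|=\|Lw\|_1$, which is monotone on $K$. By compactness, there is $c>0$ with $\Lambda w\succeq c|w|v_0$ for all $w\in K$. Thus $|\Lambda^kw|\ge3|w|$ on $K$ for some $k=k(e)\ge1$. Since $\Phi_k$ is $C^1$, there is a neighborhood $U_e$ of $e$ such that

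$$|\Phi_k\zeta'-\Phi_k\zeta|\ge2|\zeta'-\zeta|\qquad\text{for }\zeta\preceq\zeta'\text{ in }U_e.$$

The positive quantity $d(t)=|\Phi_t\xi'-\Phi_t\xi|$ tends to zero. Otherwise $\Omega$ would contain two distinct comparable points, contrary to Lemma 4(a) and (H1). By compactness of $\Omega$, at each sufficiently large time both states therefore lie in a common $U_e$. Hence $d$ doubles again and again along a sequence of times, which is impossible.

*Step 3.* By Steps 1 and 2, any two nonconvergent points of a totally ordered set satisfy the first alternative of (H2). For each row $L_j$ of $L$, their intervals $L_j\omega(\xi)$ thus have pairwise disjoint interiors. Each nonconvergent point has a nondegenerate interval for some $j$. So there are only countably many such points. ∎

**Lemma 6.** *Let $\theta>0$, and suppose that no two distinct saturated equilibria are comparable. Then there is exactly one saturated equilibrium, and it attracts $\mathcal D^*$.*

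*Proof.* Take $\xi,\xi'\in\mathcal D^*$. By Lemma 1, after replacing them by their time-one images, both lie strongly between $\xi^-$ and $\xi^+$. The open segment from $\xi^-$ to $\xi^+$ is a totally ordered subset of $\mathcal D^*$. By Lemma 5, it contains convergent points $\zeta^\pm$ with $\zeta^-\preceq\xi,\xi'\preceq\zeta^+$.

The limits of $\zeta^\pm$ are saturated and comparable, hence equal. So $\xi$ and $\xi'$ converge to the same limit, and one saturated equilibrium $E^*$ attracts $\mathcal D^*$. Any other saturated equilibrium would be $E_1$ or $E_2$, and these are comparable with $E^*$ by Lemma 4(c). ∎

### Proof of Theorem 1

(ii) Assume (4), say with $\epsilon_1R_2\le1$, and put $\kappa=\max\{1,\epsilon_1\}$. Then $\kappa R_2\le1$ and $\sigma_2\le\kappa(\mathbf 1-q)$. Lemmas 1 and 2 give $q=0$ on the compact invariant set $\mathcal A=\bigcap_{t\ge0}\Phi_t\mathcal D$. On this set $\sigma_1=\mathbf 1-p$, so the same lemmas give $p=0$. The nested compact sets $\Phi_t\mathcal D$ therefore shrink to $E_0$. This uniform attraction implies global asymptotic stability.

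Conversely, if some $R_m>1$, then $E_m\ne E_0$ is a second equilibrium. If $R_1,R_2\le1$ and the second inequality in (4) fails, then $\epsilon_1,\epsilon_2>1$, and Example 1 applies.

(i) Necessity is clear. Suppose that $E_0$ is the only equilibrium, so that $R_1,R_2\le1$. If some $\epsilon_m\le1$, then (4) holds. Otherwise, monotonicity and $\Phi_t\xi^+\preceq\xi^+$ show that the trajectory of $\xi^+$ decreases to an equilibrium, necessarily $E_0$. The bounds $E_0\preceq\Phi_t\xi\preceq\Phi_t\xi^+$ give uniform attraction. ∎

### Proof of Theorem 2

(i) Put $\hat\lambda=B_1\hat p$. In the coordinates $(q,z,p)$, the Jacobian at $E_1$ is block triangular, with diagonal blocks

$$
\begin{gathered}
-D_2+\operatorname{diag}\big(\mathbf 1+(\epsilon_1-1)\hat p\big)B_2,\qquad-\operatorname{diag}(\delta_1+\delta_2+\epsilon_2\hat\lambda),\\
-D_1+\operatorname{diag}(\mathbf 1-\hat p)B_1-\operatorname{diag}(\hat\lambda).
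\end{gathered}
$$

The second block is Hurwitz. The third is Metzler and maps $\hat p\gg0$ to $-\hat\lambda\hat p\ll0$, so it is Hurwitz too. The first is Hurwitz exactly when $J_2<1$. Local exponential stability is equivalent to the Jacobian being Hurwitz. This remains true relative to $\mathcal D$, because the directions pointing into $\mathcal D$ span $\mathbb R^{3n}$.

(ii) Necessity is Lemma 3(b). For sufficiency we treat both boundary equilibria at once, so we may assume $\epsilon_2\le1\le\epsilon_1$. Then $\sigma_1\le\mathbf 1-p$ and $\sigma_2\ge\mathbf 1-q$. For $\xi\in\mathcal D^*$, comparison with the cooperative single-virus systems gives $p\le\hat p$ and $q\ge\hat q$ on $\omega(\xi)$. By (3), on this set

$$\sigma_2\le\mathbf 1+(\epsilon_1-1)\hat p-y,\qquad\sigma_1\le\mathbf 1+(\epsilon_2-1)\hat q-x.$$

If $J_2\le1$, Lemmas 1 and 2 give $q=0$ on $\omega(\xi)$, and Lemma 3(c) gives convergence to $E_1$. If $J_1\le1$, the same reasoning gives convergence to $E_2$.

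(iii) Under the stated conditions, $E_1$ is the only saturated equilibrium, and Lemma 6 applies. Conversely, suppose that $E_1$ attracts $\mathcal D^*$. Then $J_2\le1$ and there is no coexisting equilibrium. If $J_1<1$, then $R_2>1$, since otherwise $J_1=R_1>1$. By (i), $E_2$ would then attract some points of $\mathcal D^*$, a contradiction. Hence $J_1>1$.

(iv) If $\epsilon_1,\epsilon_2<1$, use Example 2, where both boundary equilibria are stable by (i).

If $\epsilon_1,\epsilon_2>1$, fix $R_2\in(1/\epsilon_1,1)$ and choose $c,\eta$ in Example 1 for $R_1=1$. The same choice works for every $R_1>1$. As $R_1\downarrow1$, we have $\hat p\to0$, because every limit point is a single-virus equilibrium for $R_1=1$. Thus $J_2\to R_2<1$, while $T$ remains forward invariant.

(v) Apply Lemma 2 to $\omega(\xi)$ with $c=\max\{1,\epsilon_1\}\mathbf 1$, and then Lemma 3(c). ∎

### Proof of Theorem 3

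We use the following form of the acyclicity theorem (Hale and Waltman, 1989; Zhao, 2017, Section 1.3). Let a compact convex state space be the disjoint union of a closed set $\mathcal F$ and a nonempty convex set $\mathcal D^*$, both forward invariant. Suppose that:

* every trajectory in $\mathcal F$ converges to one of finitely many equilibria;
* these equilibria are isolated invariant sets in $\mathcal F$ and form no cycle there;
* each has a neighborhood containing no forward orbit of $\mathcal D^*$.

Then all omega-limit sets of points of $\mathcal D^*$ lie in one compact set $C\subset\mathcal D^*$, and $\mathcal D^*$ contains an equilibrium.

The first two hypotheses follow from the single-virus theory, since the only possible connections in $\mathcal F$ run from $E_0$ to an $E_m\neq E_0$. The third is Lemma 3(b), because $J_1,J_2>1$ means that no equilibrium in $\mathcal F$ is saturated. Omega-limit sets are invariant, so they lie in the compact set $\Phi_1C$, on which $p,q\gg0$. This proves the first assertion.

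Now let $\theta=0$, say $\epsilon_2=1$. Then $R_1=J_1>1$, and $p$ solves the single-virus equation. Let $\Omega\subset\mathcal D^*$ be the union of the omega-limit sets of any two points of $\mathcal D^*$. On $\Omega$ we have $p=\hat p$, $\lambda=\hat\lambda\gg0$, and

$$
\begin{aligned}
\dot y&=(\mathbf 1-\hat p-y)\mu-(\delta_2+\hat\lambda)y+\delta_1z,\\
\dot z&=\epsilon_1(\hat p-z)\mu+\hat\lambda y-(\delta_1+\delta_2)z.
\end{aligned}
$$

Also $y\gg0$ on $\Omega$, and hence $z\gg0$. Let $c\in(0,1]$ be the largest number such that $(y,z)\ge c(y',z')$ for all pairs of points of $\Omega$.

Suppose that $c<1$, and choose a pair and a coordinate where equality holds. By invariance, that coordinate of $(y,z)-c(y',z')$ has derivative zero. Note that $\mu\ge c\mu'$. If $y_i=cy_i'$, then

$$\dot y_i-c\dot y_i'\ge c\mu_i'(y_i'-y_i)>0.$$

If instead $z_i=cz_i'$ and $y_i>cy_i'$, then

$$\dot z_i-c\dot z_i'\ge\epsilon_1c\mu_i'(z_i'-z_i)+\hat\lambda_i(y_i-cy_i')>0.$$

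Both cases are contradictory. So $c=1$, and $\Omega$ is a single point. ∎

### Proof of Theorem 4

Example 3 handles $\epsilon>2$. For $\epsilon=1$, the attractivity statements follow from Theorems 2(ii) and 3. Otherwise put

$$\kappa=|\epsilon-1|\in(0,1],\qquad\chi=\operatorname{sign}(\epsilon-1).$$

By Lemma 6, it suffices to show that saturated equilibria $e\succeq e'$ coincide. Primes refer to $e'$, so $p\ge p'$ and $\chi(q-q')\ge0$.

*Step 1: a summed inequality.* This step adapts the identity that He and Ni (2016) and Bai and Li (2018) used for Lotka–Volterra competition.

The matrices $A_m=D_m^{-1}B_m$ are self-adjoint for $\langle a,b\rangle=\sum_i\nu_ia_ib_i$. Put $g_m=1/\sigma_m$, so that $A_1p=g_1p$ and $A_1p'=g_1'p'$. We claim that

$$\langle g_1-g_1',\,(p-p')^2\rangle\le0.$$

If $p'=0$, the left side is $\langle p,(A_1-\operatorname{diag}g_1')p\rangle$, which is nonpositive because $e'$ is saturated. Otherwise $p'\gg0$. Put $r=p/p'\ge\mathbf 1$ and $\psi(t)=(t-1)^2/t$, which is increasing for $t\ge1$. The left side equals

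$$\sum_{i,j}\nu_i(A_1)_{ij}p_i'p_j'(r_j-r_i)\psi(r_i)=-\frac12\sum_{i,j}\nu_i(A_1)_{ij}p_i'p_j'(r_i-r_j)\big(\psi(r_i)-\psi(r_j)\big)\le0.$$

Adding the corresponding inequality for virus 2 gives

$$\sum_i\nu_i\Big[(g_1-g_1')(p-p')^2+\chi(g_2-g_2')(q-q')^2\Big]_i\le0.\tag{6}$$

*Step 2: the state of one node.* Fix a node and drop its index. Put $u=\lambda/\delta_1$ and $v=\mu/\delta_2$.

At equilibrium, $(h,x,y,z)$ is stationary for the four-state chain with the rates in (1). The stationary law is unique, since the healthy state is reachable from every state. Detailed balance identifies it as

$$(h,x,y,z)=(1,u,v,\epsilon uv)/N,\qquad N=1+u+v+\epsilon uv.$$

Therefore

$$1-p=\frac{1+v}{N},\quad1-q=\frac{1+u}{N},\quad g_1=u+\frac{1+v}{1+\epsilon v},\quad g_2=v+\frac{1+u}{1+\epsilon u}.$$

Define

$$a=u-u'\ge0,\quad b=\chi(v-v')\ge0,\quad U=(1+\epsilon u)(1+\epsilon u'),\quad V=(1+\epsilon v)(1+\epsilon v').$$

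Direct subtraction yields

$$
\begin{aligned}
\alpha&:=g_1-g_1'=a-\kappa b/V,\\
\beta&:=\chi(g_2-g_2')=b-\kappa a/U,\\
P&:=NN'(p-p')=(1+v')(1+\epsilon v)a+\kappa u'b,\\
Q&:=\chi NN'(q-q')=(1+u')(1+\epsilon u)b+\kappa v'a.
\end{aligned}
$$

The four final expressions keep their values if $(u,v)$ and $(u',v')$ are interchanged while $a,b$ are held fixed.

*Step 3: we have $P^2\alpha+Q^2\beta>0$ unless $a=b=0$.* This is clear if $\alpha,\beta>0$. Otherwise, by symmetry between the viruses, assume $\alpha\le0$ and $(a,b)\ne(0,0)$. Then $Va\le\kappa b$, so $b>0$, $V>1$ and $Q>0$.

By the interchange just noted, we may assume $v\le v'$. Then $1+\epsilon v\le\sqrt V$, so

$$P/\sqrt V\le(1+v')a+u'b,\qquad Q\ge(1+u')b+\kappa v'a.$$

Since $1-\kappa\le\epsilon$ and $\kappa\le1$, it follows that

$$Q-P/\sqrt V\ge b-\big(1+(1-\kappa)v'\big)a\ge b-Va\ge0.$$

If $a=0$, then $Q>P/\sqrt V$, and $P^2\alpha+Q^2\beta=b(Q^2-\kappa P^2/V)>0$. If $a>0$, then

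$$P^2\alpha+Q^2\beta\ge Q^2(V\alpha+\beta)=Q^2\big[(V-\kappa/U)a+(1-\kappa)b\big]>0.$$

The bracket in (6) equals $(P^2\alpha+Q^2\beta)/(NN')^2$. Hence $a=b=0$ at every node, and $e=e'$.

Lemma 6 now gives a unique saturated equilibrium that attracts $\mathcal D^*$, and Section 3.2 identifies it in terms of $J_1,J_2$. If it is coexisting, it lies strongly between two points of the open segment from $\xi^-$ to $\xi^+$. By monotonicity, convergence is uniform between these points, which gives asymptotic stability. This last argument also covers $\epsilon=1$. ∎

### Proof of Theorem 5

(i) Monotonicity is Lemma 4. If $\theta>0$, the nonconvergent points form a Borel subset of $\mathcal D^*$. By Lemma 5, this set meets every line parallel to a fixed vector of $\operatorname{int}K$ in a countable set. Fubini's theorem shows that it has measure zero. If $\theta=0$, Theorems 2(ii) and 3 cover $\mathcal D^*$, and the single-virus theory covers $\mathcal F$.

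(ii), (iii) Assume without loss of generality that

$$\alpha:=1-\epsilon_2>0,\qquad\gamma:=\epsilon_1-1>0.$$

Say that a system *carries* $\Gamma$ if it has a hyperbolic attractor in the open positive orthant that is orbit equivalent to $\Gamma$. We use two standard persistence results.

* **(P1)** Carrying $\Gamma$ is preserved by perturbations that are $C^1$-small near the attractor (structural stability; Fisher and Hasselblatt, 2019).
* **(P2)** Consider a smooth system $\dot a=F(a,b,\tau)$, $\tau\dot b=H(a,b,\tau)$, and a smooth function $b_0$. Suppose that $\dot a=F(a,b_0(a),0)$ carries $\Gamma$. Suppose also that, near its attractor, $b_0\gg0$, $H(a,b_0(a),0)=0$, and $\partial_bH(a,b_0(a),0)$ is Hurwitz. Then the full system carries $\Gamma$, near the graph of $b_0$, for small $\tau>0$.

Statement (P2) combines (P1) with Fenichel (1979). The graph of $b_0$ perturbs to a normally attracting manifold, on which the vector field is $C^1$-close to the reduced one.

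*Step 1: reduction to a predator–prey system.* Let $M_1,M_2$ be $n\times n$ Metzler matrices and let $k_1,k_2\ge0$ be vectors. Consider

$$\dot u=M_1u-k_1u(u+\alpha v),\qquad\dot v=M_2v-k_2v(v-\gamma u).\tag{7}$$

We claim that if (7) carries $\Gamma$, then so does (1) on an $n$-node network, with the attractor in the interior of $\mathcal D$.

By (P1), we may assume that $k_m\gg0$ and that all off-diagonal entries of $M_m$ are positive. Set $\delta_m=k_m/\eta$ and $B_m=D_m+M_m$. These satisfy Assumption 1 for small $\eta>0$. With $p=\eta u$, $q=\eta v$ and $z=\eta^2w$, system (1) becomes

$$
\begin{aligned}
\dot u&=M_1u-(u+\alpha v-\alpha\eta w)(k_1u+\eta M_1u),\\
\dot v&=M_2v-(v-\gamma u+\gamma\eta w)(k_2v+\eta M_2v),\\
\eta\dot w&=\epsilon_1(u-\eta w)(k_2v+\eta M_2v)+\epsilon_2(v-\eta w)(k_1u+\eta M_1u)-(k_1+k_2)w.
\end{aligned}
$$

Now (P2) applies with $w_0=(\epsilon_1k_2+\epsilon_2k_1)uv/(k_1+k_2)\gg0$, and the reduced system is (7). For small $\eta$ we have $x,y,z,h\gg0$ on the attractor. This proves the claim.

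*Step 2: a limit cycle on two nodes.* In (7), take $k_1=(1,0)$, $k_2=(0,1)$ and

$$M_1=\begin{pmatrix}1+G&0\\G/\gamma&-1\end{pmatrix},\qquad M_2=\begin{pmatrix}-1&G/\alpha\\0&1-G\end{pmatrix},\qquad G>0.$$

The substitution $(u_1,\ \gamma u_2/G,\ v_2,\ \alpha v_1/G)=(1+a,1+b,1+c,1+d)$ gives

$$\frac{d}{dt}\log(1+a)=-a-Gd,\quad\dot b=a-b,\quad\frac{d}{dt}\log(1+c)=-c+Gb,\quad\dot d=c-d.\tag{8}$$

The characteristic polynomial at the origin is $(s+1)^4+G^2$, with roots $-1+\sqrt{G/2}\,(\pm1\pm\mathrm i)$. At $G=2$, the pair $\pm\mathrm i$ crosses the imaginary axis from left to right with positive speed, and the other pair is stable.

Hopf's theorem (Hassard et al., 1981) gives periodic orbits of small amplitude $r$, with

$$G=2+G_2r^2+o(r^2),\qquad\text{frequency }\ \varpi=1+\varpi_2r^2+o(r^2).$$

It also shows that they are hyperbolic and attracting if $G_2>0$. We now compute $G_2$.

Let $a_k,c_k$ be the Fourier coefficients of $a,c$, normalized by $a_1=r$. Averaging (8) gives $a_0+Gc_0=0=c_0-Ga_0$, so $a_0=c_0=0$. The linear equations give $c_1=-\mathrm ir+O(r^2)$.

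Write $a_2=Ar^2+O(r^3)$ and $c_2=Cr^2+O(r^3)$. The second harmonics of (8) give

$$(1+2\mathrm i)A+\frac{2C}{1+2\mathrm i}=\mathrm i,\qquad(1+2\mathrm i)C-\frac{2A}{1+2\mathrm i}=-\mathrm i.$$

Hence $A=(74-7\mathrm i)/195$ and $C=-(98+61\mathrm i)/195$.

Up to $o(r^3)$, the first harmonics of $\log(1+a)$ and $\log(1+c)$ are $a_1[1+(1-A)r^2]$ and $c_1[1+(1+C)r^2]$. Eliminating $b,d$ and multiplying the two first-harmonic equations gives

$$(1+\mathrm i\varpi)^2\Big(1+\mathrm i\varpi[1+(1-A)r^2]\Big)\Big(1+\mathrm i\varpi[1+(1+C)r^2]\Big)=-G^2+o(r^2).$$

At order $r^2$ this reads

$$4\varpi_2+2-(A-C)=(1-\mathrm i)G_2.$$

Taking imaginary parts, $G_2=\operatorname{Im}(A-C)=18/65>0$. Together with Step 1, this proves (ii).

*Step 3: arbitrary hyperbolic attractors.* The strategy of realizing a vector field through a network is borrowed from work on recurrent neural networks and Lotka–Volterra systems (Funahashi and Nakamura, 1993; Kozlov and Vakulenko, 2013).

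Let $\Gamma$ be a hyperbolic attractor of $\dot a=F(a)$, translated into the open positive orthant. Let $\phi(s)=(s+\sqrt{s^2+4})/2$, the positive root $v$ of $v(s-v)+1=0$.

Since $\phi$ is smooth and not a polynomial, the functions $\phi\circ\ell$ with $\ell$ affine span a subspace that is $C^1$-dense on compact sets (Pinkus, 1999, Theorem 4.1). Approximate $a_k+F_k(a)/a_k$ near $\Gamma$ and use (P1). We obtain affine functions $\ell_j$ and real numbers $c_{kj}$ such that

$$\dot a_k=a_k\Big(-a_k+\sum_jc_{kj}\phi_j(a)\Big),\qquad\phi_j=\phi\circ\ell_j,\tag{9}$$

carries $\Gamma$.

We realize (9) as the reduced system of an instance of (7), built from two types of nodes. A node of type A has *output* $u_i$ and equations

$$T_i\dot u_i=u_i(r_i-u_i-\alpha v_i),\qquad\tau\dot v_i=-v_i+S_i/\alpha,\qquad T_i\in\{1,\tau\}.$$

A node of type B has output $v_i$ and equations

$$\tau\dot v_i=v_i(r_i-v_i+\gamma u_i)+S_i',\qquad\tau\dot u_i=-u_i+S_i/\gamma.$$

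Here $r_i$ is real, and $S_i$ is a nonnegative linear combination of outputs of nodes of the opposite type. The term $S_i'$ is zero except in layer 4 below, where it is the output of another node of type B. Every such system has the form (7).

The slow variables $a_k$ are the outputs of type A nodes with $T_i=1$. All other variables are fast. Choose $C_0$ larger than all $a_k$ and $\phi_j(a)$ near the attractor of (9). Add the following layers of fast nodes, described by their equilibrium outputs for frozen $a$.

1. Type B nodes with $r_i=0$ and $S_i=a_k$. Their outputs are $a_k$.
2. Type A nodes with $r_i=C_0$, fed by layer 1. Their outputs are $C_0-a_k$.
3. One type B node with $r_i+S_i=1$. Its output is $1$.
4. Type B nodes with $r_i+S_i=\ell_j(a)$, and with $S_i'$ the output of layer 3. Their outputs are $\phi_j$.
5. Type A nodes with $r_i=C_0$, fed by layer 4. Their outputs are $C_0-\phi_j$.
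6. Type B nodes with $r_i=0$, fed by layer 5. Their outputs are $C_0-\phi_j$.

Layers 3 and 4 are possible because every affine function of $a$ is a constant plus a combination, with positive coefficients, of the type A outputs $a_k$ and $C_0-a_k$. In the same way, layers 4 and 6 allow us to choose $r_k$ and $S_k>0$ at the slow nodes so that $r_k-S_k=\sum_jc_{kj}\phi_j$.

All fast variables are positive at this equilibrium. For frozen $a$ the fast system has no feedback, so its Jacobian is triangular. Each diagonal entry is $-1$, minus a positive output, or $-\sqrt{\ell_j(a)^2+4}$. The Jacobian is therefore Hurwitz, and the reduced system is (9).

By (P2), this instance of (7) carries $\Gamma$ for small $\tau$. Fixing such a $\tau$ and applying Step 1 proves (iii). ∎
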